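# Regime Switching Bandits with Unknown Duration Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider bandits whose arms are all modulated by one hidden regime. The switching probabilities may depend on the age of the regime in an arbitrary unknown way, provided that they stay within a constant factor of a level $\epsilon$. The benchmark is the optimal policy of an oracle who knows the model but cannot see the regime. Earlier guarantees against this oracle assume a Markov regime and deteriorate polynomially in the mean duration $1/\epsilon$. We give an algorithm with regret $\tilde O(\min\{T^{2/3}+\epsilon T,\sqrt\epsilon\,T\})$, without any rank or invertibility condition. We also prove a matching lower bound for $T^{-1}\ll\epsilon\ll T^{-1/3}$. In particular, the minimax regret is $\tilde\Theta(T^{2/3})$ throughout $T^{-2/3}\le\epsilon\ll T^{-1/3}$, although the mixing time and the number of unknown parameters both vary polynomially over this range.

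## 1 Introduction

In a multi-armed bandit (MAB) problem, an agent pulls one of $I$ arms in each of $T$ periods and sees only the reward of that arm. Zhou, Xiong, Chen and Gao (2020) proposed a non-stationary version in which a hidden Markov chain, the regime, determines the reward distributions of all arms. Their oracle knows the model but not the regime, and so solves a partially observable Markov decision process (POMDP). They proved a regret bound of $O(T^{2/3}\sqrt{\log T})$, suggested that the exponent comes from separating exploration and exploitation, and asked whether it can be improved.

Two features of the motivating applications lie outside this theory. First, regimes such as bull and bear markets are persistent. If the switching probabilities are of order $\epsilon$, the constant in the bound of Zhou et al. is at least of order $\epsilon^{-3}$, so the bound is vacuous once $\epsilon\le T^{-1/9}$. Second, a Markov chain has geometric durations, whereas the chance that an economic regime ends depends on how long it has lasted (Durland and McCurdy, 1994; Maheu and McCurdy, 2000).

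In this paper we allow both features. The durations matter most when a switch can go unnoticed. A trader who holds cash in a bear market learns of the recovery only by paying for trial positions. If regimes last about $\ell=1/\epsilon$ periods, trials and delays cost about $\sqrt\ell$ per switch, and the best timing of the trials depends on the whole duration law.

**Our Contribution.** On the modelling side, the regime is a hidden semi-Markov process with a nonparametric kernel. Its only restriction is a scale-free form of the positivity condition of Zhou et al. We keep their oracle, and we replace their two rank conditions by the requirements that regimes be distinct and have unique best arms.

On the algorithmic side, we estimate the duration laws at all time resolutions. Measuring one duration to within $w$ periods costs about $\ell/w$. We combine many coarse measurements with few fine ones, and each resolution contributes $\tilde O(T^{2/3})$ regret.

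On the analytical side, we show that the loss of a near-optimal policy, as a function of one duration, has height $\tilde O(\sqrt\ell)$ and total variation $\tilde O(\ell)$. The duration laws are therefore needed only in a weak norm. This replaces the bounds on the bias span and the belief error, through which the mixing time enters earlier work. Our lower bound hides about $\sqrt\ell$ posted-price problems inside one duration law. It shows that here the exponent $2/3$ is intrinsic, and that separate exploration is optimal.

**Related Work.** Algorithms for switching bandits (Auer et al., 2002; Garivier and Moulines, 2011) compete with the best arm in each period and give $\tilde O(\sqrt\epsilon\,T)$ in our setting. This is as large as $T^{5/6}$ in the range where we obtain $T^{2/3}$. Hong et al. (2020) and Azizi et al. (2022) exploit recurring regimes, also against benchmarks that know when the switches occur.

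Regret against the optimal POMDP policy has been studied further by Xiong et al. (2021), Jafarnia-Jahromi et al. (2021) and Russo et al. (2025). The last paper obtains $\tilde O(\sqrt T)$ with a known observation model. Ortner et al. (2014) treat restless bandits, and Li and Stoltz (2026) treat contextual bandits with latent dynamics. These bounds depend on a mixing rate, diameter or span. Adding the age to the hidden state does not make them effective here, because all ages of a regime emit the same rewards. Chen et al. (2023) prove a $T^{2/3}$ lower bound for episodic POMDPs using controlled combination locks. Ours uses two uncontrolled regimes and two arms.

We borrow the telescoping estimator from multilevel Monte Carlo (Giles, 2008), the posterior recursion for a change point from Shiryaev (1963), and the perturbed equal-revenue curve from Kleinberg and Leighton (2003). With a known law, our lower-bound instance is essentially the inspection problem of Barlow, Hunter and Proschan (1963).

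| Papers | Oracle | Durations | Regret |
|---|---|---|---|
| Auer et al. (2002) | Best arm in each period | Arbitrary, $\epsilon T$ switches | $\tilde O(\sqrt\epsilon\,T)$ |
| Zhou et al. (2020) | Optimal POMDP policy | Geometric | $\mathrm{poly}(1/\epsilon)\,\tilde O(T^{2/3})$ |
| This paper | Optimal POMDP policy | Nonparametric | $\tilde\Theta(\min\{T^{2/3},\sqrt\epsilon\,T\})$ |

*Table 1: Guarantees for $T^{-1}\ll\epsilon\ll T^{-1/3}$.*

## 2 MAB with Semi-Markov Regime Switching

### 2.1 Problem Formulation

There are $I\ge2$ arms and $M\ge2$ regimes. The hidden state in period $t$ consists of a regime $M_t$ and its age $A_t\ge1$. From $(m,a)$ the state moves to $(m',1)$ with probability $P_a(m,m')$, for each $m'\ne m$. Otherwise it moves to $(m,a+1)$. The initial state is arbitrary. The agent pulls an arm $I_t$ and observes a Bernoulli reward $R_t$ with mean $\mu_{M_t,I_t}\in(0,1)$.

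A *sojourn* is a maximal stretch of periods spent in one regime. We write $q^P_m(a,m')$ for the probability that a sojourn in $m$ lasts $a$ periods and is followed by $m'$.

**Assumption 1.** $\epsilon\le P_a(m,m')\le\kappa\epsilon$ for all $a$ and all $m\ne m'$.

**Assumption 2.** The rows of $\mu$ are distinct, and each row $m$ has a unique largest entry $\mu_m^*=\mu_{m,i_m}$.

Let $\sigma\in(0,1]$ be a lower bound on the nonzero differences between entries of $\mu$ in a common row or column. The agent knows $M,I,T,\epsilon,\kappa,\sigma$, but not $P$ or $\mu$. The regret of a policy $\pi$ is
$$\mathcal R_T=\sup_{\pi'}\mathbb E^{\pi'}\sum_{t=1}^TR_t-\mathbb E^{\pi}\sum_{t=1}^TR_t,$$
where $\pi'$ may depend on $P$, $\mu$ and the initial state. The *loss* in period $t$ is $\mu^*_{M_t}-\mu_{M_t,I_t}\ge0$. Since actions do not affect the regime, $\mathcal R_T$ is the expected loss of $\pi$ minus the smallest possible expected loss.

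We write $\Lambda=MI\kappa\sigma^{-1}\log T$, and $x\lesssim y$ means $x\le\Lambda^Cy$ for an absolute constant $C$. With $C_0$ a large absolute constant, put
$$\ell=1/\epsilon,\qquad s=\lceil\sqrt\ell\rceil,\qquad \lambda=M\kappa\epsilon,$$
$$L=\lceil C_0\sigma^{-2}\log T\rceil,\qquad L_0=2IL,\qquad H=\lceil C_0M\kappa\ell\log T\rceil .$$
The conditional probability of a switch in any period is at most $\lambda$. The algorithm and Propositions 1–5 concern the range
$$\Lambda^{C_1}\le\ell\le T^{2/3}\Lambda^{-C_1};\tag{1}$$
the other cases are elementary. The absolute constant $C_1$ is chosen last. Hence any quantity that is $\lesssim\ell^{-1/2}+\sqrt\ell\,T^{-1/3}$ may be assumed smaller than any fixed negative power of $\Lambda$.

### 2.2 Reduction of the POMDP to a Tracking Game

Let $\mathcal S(m)=\{m':\mu_{m',i_m}=\mu_m^*\}$ be the set of regimes that the best arm of $m$ cannot distinguish from $m$. A switch from $m$ to $m'$ is *silent* if $m'\in\mathcal S(m)$, and *loud* otherwise. Loud switches are noticed almost at once. They cut the horizon into *blocks*, each of which we approximate by a finite game.

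Let $\delta\lesssim T^{-1/3}+\epsilon$ be the accuracy in Proposition 1 below. By (1), $\delta\le\sigma/16$. A matrix $\nu$ with entries in $(0,1)$ is *admissible* if $\|\nu-\mu\|_\infty\le\delta$ entrywise.

The *tracking game* is specified by an admissible $\nu$, a kernel $P$ satisfying Assumption 1, and a regime $m$. The hidden state at time $0$ is $(m,1)$. The player holds a *label* $\hat m$, initially $m$, and $i_{\hat m}$ is called the *default* arm. Each period $t=1,\dots,H$ proceeds as follows.

1. If $M_t\notin\mathcal S(\hat m)$, the game stops.
2. The player may *test* a set of regimes at cost $L_0$. If $M_t$ is in the set, it is revealed and becomes the label. Otherwise the player learns only that it is not.
3. The player pulls an arm $i$. The default arm gives no feedback, and any other arm shows a Bernoulli$(\nu_{M_t,i})$ variable. The unobserved cost is $\nu_{M_t,i_{M_t}}-\nu_{M_t,i}$, plus a surcharge $\sigma$ if $i=i_{M_t}\ne i_{\hat m}$.

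The label is *stale* if $i_{\hat m}\ne i_{M_t}$. A period is *active* if the player tests or pulls a non-default arm. A period that is active or ends with a stale label costs at least $\sigma/2$, and all other periods are free. Let $V_m(\pi;\nu,P)$ be the expected cost of a strategy $\pi$, and let $V_m^*(\nu,P)$ be its minimum.

The *fallback* strategy tests the set of all regimes now and every $s$ periods, and always pulls the default arm. From any state its expected cost is at most
$$B=(H/s+1)L_0+\lambda Hs\lesssim\sqrt\ell .$$

A *history* is any feedback sequence in which each period's feedback is consistent with some regime in the current $\mathcal S(\hat m)$. Every history has positive probability, so backward induction gives a deterministic strategy that is optimal after every history. The *capped strategy* follows it for $k_0=\lceil4B/\sigma\rceil\lceil\log_2B\rceil$ active periods and then changes to the fallback.

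## 3 The MET Algorithm

Our algorithm, Multi-resolution Exploration and Tracking (MET), estimates the model in two phases and plays the tracking game in a third.

### 3.1 Multi-resolution Estimator

A *round* pulls each arm $L$ times and records the vector of average rewards. Distances between vectors are in the maximum norm.

**Phase I.** Run $\lceil T^{2/3}\rceil$ rounds. Choose $M$ centers that maximize the number of recorded vectors within $\sigma/16$ of some center, and assign each vector to its nearest center. The rows of $\hat\mu$ are the cluster averages, clipped to $[1/T,1-1/T]$. Read $i_m$ and $\mathcal S(m)$ from $\hat\mu$, treating entries within $\sigma/2$ as equal.

From now on, a *check* consists of two consecutive rounds and takes $L_0$ periods. Each round is matched to the nearest row of $\hat\mu$. If the two agree, the check returns that regime. Otherwise it repeats the previous result.

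**Phase II.** Let $w_0$ and $w_1$ be the smallest powers of two that are at least $\max\{L_0,\ell T^{-1/3}\}$ and $s$, respectively. For each regime $m$ and each power of two $w\in[w_0,w_1]$, run $N_w=\lceil\epsilon wT^{2/3}\rceil$ trials of $4H$ periods each.

In a trial, draw $U$ uniformly from $\{0,\dots,2w-1\}$ and start a check at each time $t\equiv U\pmod w$ that leaves room to finish it. Between checks, pull the best arm of the latest result. Find the first maximal run of results $m$ that is preceded and followed, within the trial, by other results. If there is one, record:

- the result $m'$ that follows the run;
- $X$, which is $w$ times the number of checks in the run;
- $X'$, which is $2w$ times the number of those checks with $t\equiv U\pmod{2w}$.

Let $p_w$ and $p'_w$ be the empirical measures of $(X,m')$ and $(X',m')$, with mass $1/N_w$ per trial. Set
$$\hat q_m=p_{w_1}+\sum_{w<w_1}(p_w-p'_w).$$

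For a signed measure $r$ on the integers, define
$$\|r\|=\sup\Big\{\Big|\sum_{a\ge1}F(a)r(a)\Big|:\ |F|\le\sqrt\ell,\ \ \sum_{a\ge1}|F(a+1)-F(a)|\le\ell,\ \ F(a)=0\text{ for }a>H\Big\}.$$
Finally, let $\hat P$ minimize $\max_{m,m'}\|q_m^{\hat P}(\cdot,m')-\hat q_m(\cdot,m')\|$ among kernels satisfying Assumption 1. We write $d(P,P')=\max_{m,m'}\|q_m^{P}(\cdot,m')-q_m^{P'}(\cdot,m')\|$.

**Proposition 1.** *The expected loss in Phases I and II is $\lesssim T^{2/3}$. There is a number $\delta\lesssim T^{-1/3}+\epsilon$ such that, with probability $1-O(T^{-3})$ and up to a permutation of the regimes,*
$$\|\hat\mu-\mu\|_\infty\le\delta,\qquad d(\hat P,P)\lesssim\ell T^{-1/3}+1 .$$
*On this event all $i_m$ and $\mathcal S(m)$ are recovered exactly.*

### 3.2 The MET Algorithm

> **Algorithm 1 (MET).**
>
> 1. Run Phases I and II. They end at a deterministic time $T_0$.
> 2. If all regimes have the same best arm, pull it forever. Otherwise compute, for each $m$, the capped strategy $\pi_m$ for $(\hat\mu,\hat P,m)$.
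> 3. **Phase III.** Repeat the following *episode*. Run a check, take its result $m$ as the label, and follow $\pi_m$ from its first period.
>    - If $\pi_m$ makes no test, pull the arm it chooses. Pass the reward to $\pi_m$ unless the arm is the default.
>    - If $\pi_m$ asks for a test, run a check, with result $m'$. If $m'\notin\mathcal S(\hat m)$, end the episode. Otherwise advance $\pi_m$ through these $L_0$ periods, on feedback simulated from regime $m'$ and $\hat\mu$.
>    - *Alarm.* End the episode if there have been at least $L$ default pulls since the latest check, and the last $L$ of them average more than $\sigma/2$ away from $\hat\mu_{\hat m,i_{\hat m}}$.
>    - End the episode when $\pi_m$ has completed $H$ periods.

### 3.3 Discussions on the MET Algorithm

**Computations.** Like Zhou et al., we assume access to an exact planner and do not address running time. MET calls the planner $M$ times and performs no optimistic search over models.

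**Dependence on the unknown parameters.** The agent needs the switching scale only up to the factor $\kappa$, and only a lower bound $\sigma$. It needs no information about the shape of the duration laws.

## 4 Regret Bound

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $\epsilon\ge1/T$. There are an absolute constant $C$ and a learning policy, equal to MET in the range (1), such that*
$$\mathcal R_T\le\Big(\frac{MI\kappa\log T}{\sigma}\Big)^{C}\min\big\{T^{2/3}+\epsilon T,\ \sqrt\epsilon\,T\big\}.$$

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $1/(cT)\le\epsilon\le cT^{-1/3}$. For every learning policy there is an instance satisfying Assumptions 1 and 2, with $M=I=2$, $\kappa=600$ and $\sigma=1/3$, on which*
$$\mathcal R_T\ge c\min\{T^{2/3},\sqrt\epsilon\,T\}.$$
*This holds even if $\mu$ is known and has full rank.*

**Remark 1 (Learning time).** Fixed-interval checking has loss $\tilde O(\sqrt\epsilon\,T)$. Up to logarithms, the theorems show that learning improves on it in the worst case exactly when $T\gg\ell^{3/2}$. Thus about $\sqrt\ell$ switches are necessary and sufficient, although the model has about $\ell$ relevant parameters.

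**Remark 2 (Fast switching).** For $\epsilon\gg T^{-1/3}$, Theorem 1 gives polylogarithmic regret per switch, and we have no matching lower bound. For fixed $\epsilon$ this is not sublinear in $T$. Our result therefore does not contain the theorem of Zhou et al., which remains the relevant one for fast Markov chains.

## 5 Analysis: Proof of Theorem 1

The proof uses four results, which are proved in the appendix. Appendix C specifies numbers $k,g\lesssim\sqrt\ell$. We call a deterministic strategy *safe* if it has the following two properties.

- **(S1)** It has at most $k$ active periods on every history.
- **(S2)** Take any history with label $\hat m$ and at least $g$ periods left, and any $m'\in\mathcal S(\hat m)$ with $i_{m'}\ne i_{\hat m}$. Suppose further feedback is generated by regime $m'$, with success probabilities within $\delta$ of those in $\mu$. Then the label becomes $m'$ within $g$ periods with probability at least $1/4$.

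**Proposition 2 (Safety).** *The capped strategy for $(\nu,P,m)$ is safe, and its expected cost is at most $V_m^*(\nu,P)+1$.*

**Proposition 3 (Sensitivity).** *Let $\pi$ be safe, let $\nu,\nu'$ be admissible, and let $P,P'$ satisfy Assumption 1. Then*
$$|V_m(\pi;\nu,P)-V_m(\pi;\nu',P')|\lesssim\ell\delta+d(P,P').$$
*Starting the hidden state at $(m,1+u)$ with $u\le2L_0$ changes the expected cost by $\lesssim1$.*

Let $\mathcal L$ be the set of periods in $(T_0,T]$ that are entered by a loud switch, and put $\Sigma=\mathbb E\sum_{t\in\mathcal L}V^*_{M_t}(\mu,P)$.

**Proposition 4 (Loss of the oracle).** *Every policy has expected loss at least $\Sigma-\Lambda^C(\epsilon T+\sqrt\ell)$.*

**Proposition 5 (Loss of MET).** *Suppose the regimes do not all share one best arm. Condition on any outcome of Phases I and II in the event of Proposition 1. The expected loss in Phase III is then at most*
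$$\mathbb E\sum_{t\in\mathcal L}V_{M_t}(\pi_{M_t};\hat\mu,P)+\Lambda^C(T^{2/3}+\epsilon T).$$

**Proof of Theorem 1.**

*Step 1: The cases outside (1).* If $\ell<\Lambda^{C_1}$, the claimed bound exceeds $T$. If $\ell>T^{2/3}\Lambda^{-C_1}$, alternate one round with $s$ pulls of the arm that was best in that round. A round without a switch finds the best arm with high probability, and each switch affects at most $s$ of the other pulls. The expected loss is therefore
$$\lesssim T/s+1+\lambda Ts\lesssim\sqrt\epsilon\,T\lesssim T^{2/3}.$$
In the range (1) we have $T^{2/3}+\epsilon T\le\sqrt\epsilon\,T$, so it remains to bound the regret of MET by the first expression.

*Step 2: Bounding the error in one block.* Work on the event of Proposition 1, and let $\pi_m^*$ be the capped strategy for the true model. Let $\preceq$ denote inequality up to an additive error $\lesssim\ell T^{-1/3}+1$. By Propositions 2 and 3,
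$$V_m(\pi_m;\hat\mu,P)\preceq V_m(\pi_m;\hat\mu,\hat P)\preceq V_m(\pi_m^*;\hat\mu,\hat P)\preceq V_m(\pi_m^*;\mu,P)\preceq V_m^*(\mu,P).$$

*Step 3: Summing up.* If all regimes share one best arm, Phase III has no loss. Otherwise, since $\mathbb E|\mathcal L|\le\lambda T$, Propositions 1 and 5 and Step 2 bound the expected loss of MET by $\Sigma+\Lambda^C(T^{2/3}+\epsilon T)$. Subtracting the bound of Proposition 4 finishes the proof. ∎

## 6 Conclusion and Open Questions

We have determined, up to logarithms, the minimax regret of regime switching bandits with persistent regimes and unknown duration laws. Three questions remain. The first is the rate for $\epsilon\gg T^{-1/3}$. The second is whether the bound holds uniformly over nearly silent switches, which make $\sigma$ small. The third is the rate for duration laws with large atoms or several time scales, which Assumption 1 excludes.

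# Appendix

## A Preliminaries

"With high probability" means outside an event of probability $O(T^{-3})$. Such events change the expectations below by $O(1)$, and we ignore them. Two facts hold with high probability.

**(F1)** *Every average of $L$ rewards that we form is within $\sigma/16$ of the average of their means.*

Given its first period, each such group of pulls is chosen predictably. The claim follows from Azuma's inequality and a union bound.

**(F2)** *Any $H$ consecutive periods visit every regime and contain $\lesssim1$ switches. They also contain a loud switch, unless all regimes share one best arm.*

The first two claims follow from Assumption 1 and Chernoff bounds. If every switch is silent, then $\mu^*_m=\mu_{m',i_m}\le\mu^*_{m'}$ for all pairs. Equality then holds throughout, and all the $i_m$ coincide. Otherwise fix a loud pair $(m,m')$. From any state, $m$ is reached within $\lceil\ell\rceil$ periods with probability at least $1-1/e$. It is then left for $m'$ within $\lceil\ell\rceil$ periods with probability at least
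$$\epsilon\sum_{0\le j<\lceil\ell\rceil}(1-\lambda)^j\ge\frac{1-1/e}{M\kappa}.$$
The choice of $H$ allows enough repetitions.

## B Proof of Proposition 1

**Phase I.** This phase has $\lesssim T^{2/3}$ periods. Call a round or a check *clean* if no switch occurs during it.

In any $3\lceil\ell\rceil$ periods, whatever the past, the process spends $\lfloor1/(2\lambda)\rfloor$ consecutive periods in a given regime with probability at least $1/4$. By (1) and Chernoff bounds, with high probability each regime has at least $\Lambda^{-C}T^{2/3}$ clean rounds, and there are $\lesssim\epsilon T^{2/3}$ switches. So each regime has more clean rounds than there are unclean rounds in total.

By (F1), the true rows, used as centers, cover all clean rounds. The chosen centers therefore cover some clean round of each regime, and every row has a center within $\sigma/8$. The rows are $\sigma$ apart, so this matching is a bijection and all clean rounds are assigned correctly.

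The pulls averaged in $\hat\mu_{m,i}$ thus differ from the pulls with $(M_t,I_t)=(m,i)$ in $\lesssim\epsilon T^{2/3}$ places. Azuma's inequality for the latter gives $|\hat\mu_{m,i}-\mu_{m,i}|\lesssim T^{-1/3}+\epsilon$. This defines $\delta$. As $\delta\le\sigma/16$, the arms $i_m$ and the sets $\mathcal S(m)$ are recovered, and all later clean rounds are matched correctly.

**Loss in Phase II.** A trial spends $\lesssim\ell/w$ periods on checks. Other periods have a loss only within $2w$ periods after a switch or after the start of the trial. Since $w\le4\sqrt\ell$, a trial has expected loss $\lesssim\ell/w+w\lesssim\ell/w$. Multiplying by $N_w$ and summing gives $\lesssim T^{2/3}$. Also $T_0\lesssim T^{2/3}\sqrt\ell$, so $T_0\le T$ by (1).

**Two bounds on the norm.** With $J$ ranging over the intervals in $[1,H]$ of length at most $s$,
$$\|r\|\le\sqrt\ell\sum_a|r(a)|,\qquad\|r\|\lesssim\ell\max_J|r(J)|.\tag{2}$$
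The first bound is immediate. For the second, cut $[1,H]$ into $\lceil H/s\rceil$ such intervals and sum by parts on each. This gives the factor $\lceil H/s\rceil\sqrt\ell+\ell\lesssim\ell$.

**An ideal estimator.** Fix $m$. The *target* of a trial is the first sojourn in $m$ that begins during it. We may draw its length $D$ and its successor $m'$ in advance from $q_m^P$, independently across trials. If there is no target, place a fictitious one at the start of the trial.

Let $\bar X$ be $w$ times the number of times $t\equiv U\pmod w$ in the target, and define $\bar X'$ likewise with $2w$. Since $U$ is independent of the regime path, its offset from the start of the target is uniform. Hence the triples consisting of $D$, $m'$ and this offset are i.i.d. across the trials of a level. Moreover, $\bar X$ and $\bar X'$ are the unbiased random roundings of $D$ to adjacent multiples of $w$ and $2w$.

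Let $\bar q$ be the estimator computed from these variables. Its mean telescopes to the law of $(\bar X,m')$ at level $w_0$.

Fix $J$ and $m'$. Every value of $D$ has probability at most $\lambda$. So the bias of $\bar q(J,m')$ is $\lesssim\epsilon w_0\lesssim T^{-1/3}+\epsilon$. A trial of level $w<w_1$ contributes only if $D$ is within $2w$ of an endpoint of $J$. A trial of level $w_1$ contributes only if $D$ is within $w_1$ of $J$. In both cases the probability is $\lesssim\epsilon w$. Since $N_w\ge T^{1/3}$, Bernstein's inequality bounds the deviation at each level by
$$\lesssim\sqrt{\epsilon w/N_w}+1/N_w\lesssim T^{-1/3}.$$
A union bound and (2) give $\|\bar q(\cdot,m')-q^P_m(\cdot,m')\|\lesssim\ell T^{-1/3}+1$.

**The actual estimator.** Call a trial *spoiled* if it has a switch in its first $4w$ periods, or two switches within $4w$ periods, or no target that ends at least $4w$ periods before the trial does. Given the past, this has probability $\lesssim\epsilon w$. With high probability, the fraction of spoiled trials at each level is thus
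$$\lesssim\epsilon w+1/N_w\lesssim\ell^{-1/2}+T^{-1/3}.$$
By the first bound in (2), giving these trials their ideal values changes the estimator by $\lesssim1+\sqrt\ell\,T^{-1/3}$ in norm.

In an unspoiled trial, a check that contains a switch has a clean round and follows a clean check. It therefore returns either the old regime or the new one. So the recorded run corresponds to the target, $m'$ is correct, and $X,X'$ are within $4w$ of $D$.

Furthermore, $(X,X')=(\bar X,\bar X')$ unless a check contains one of the two switches that bound the target. Given $D$, this has probability at most $2L_0/w$. It affects membership in $J$ only if $D$ is within $4w$ of an endpoint of $J$. The two events occur together with probability $\lesssim\epsilon$, independently across trials. With high probability their effect on $\hat q_m(J,m')$ is $\lesssim\epsilon+T^{-1/3}$ for all $J$.

By (2), $\|\hat q_m(\cdot,m')-q^P_m(\cdot,m')\|\lesssim\ell T^{-1/3}+1$. The true kernel is a candidate in the definition of $\hat P$, so the triangle inequality finishes the proof. ∎

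## C Proof of Proposition 2

Put
$$B'=B+2L_0s,\qquad g'=\lceil8B'/\sigma\rceil,\qquad g=s+g',\qquad k=k_0+\lceil H/s\rceil+1.$$
By (1), $\lambda g\le1/4$ and $\delta g\le1/8$. Let $\pi$ be the optimal strategy before capping.

**The cap.** After any history, the expected remaining cost of $\pi$ is at most $B$. Each active period costs at least $\sigma/2$, so the probability of $\lceil4B/\sigma\rceil$ further active periods is at most $1/2$. The cap is therefore reached with probability at most $1/B$, and it adds at most $1$ to the expected cost. Property (S1) holds by construction. The fallback tests all regimes at once and every $s$ periods, so it suffices to prove (S2) for $\pi$.

**An optimality inequality.** Fix $m'$ as in (S2). Condition on the history before period $t$ and on the game still running in period $t$. Let $b_t>0$ be the probability that $M_t=m'$. Let $W_t$ be the expected remaining cost of $\pi$ given, in addition, that $M_t=m'$.

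Consider the deviation that adds $m'$ to the set tested in period $t$, or tests $\{m'\}$ if $\pi$ makes no test. If $M_t=m'$ it continues with the fallback, and otherwise it continues as $\pi$. Optimality of $\pi$ gives $b_tW_t\le b_tB+L_0$, that is,
$$W_t\le B+L_0/b_t.\tag{3}$$

**Growth of the posterior.** Start from the given history, at period $t_0$, and generate all feedback from regime $m'$ and the matrix $\nu$. Write $\mathbb E'$ for expectation in this experiment. Let $E_t$ be the event that the label has not become $m'$ before period $t$. On $E_t$ the label is unchanged.

Let $\tilde b_t$ be the posterior probability of $M_t=m'$ after the feedback $y$ of period $t$. Then $\tilde b_t=b_t\,p'(y)/p(y)$, where $p'$ is the law of $y$ under $m'$ and $p$ is its predictive law. So the conditional $\mathbb E'$-mean of $1/\tilde b_t$ is at most $1/b_t$. On $E_{t+1}$, Assumption 1 gives
$$b_{t+1}\ge(1-\lambda)\tilde b_t+\epsilon(1-\tilde b_t)\ge(1-2\lambda)\tilde b_t+\epsilon,$$
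because conditioning on the game continuing can only raise the probability of $m'\in\mathcal S(\hat m)$.

The function $f(z)=z/(1-2\lambda+\epsilon z)$ is increasing and concave, with $f(0)=0$. By Jensen's inequality, $z_t=\mathbb E'[\mathbf 1_{E_t}/b_t]$ satisfies $z_{t+1}\le f(z_t)$. Since $1/f(z)=(1-2\lambda)/z+\epsilon$, iterating $s$ times yields $z_{t_0+s}\le2/(\epsilon s)\le2s$. By (3),
$$\mathbb E'[\mathbf 1_{E_{t_0+s}}W_{t_0+s}]\le B'.$$

**Conclusion.** In the game, given $M_{t_0+s}=m'$, the regime stays at $m'$ for $g'$ periods with probability at least $1/2$. In that case the feedback has the same law as in our experiment, and each period before the label changes costs at least $\sigma/2$. Hence
$$\frac{\sigma g'}4\,\mathbb P'(E_{t_0+g})\le B',$$
and $\mathbb P'(E_{t_0+g})\le1/2$. Changing the success probabilities by at most $2\delta$ changes this probability by at most $2\delta g\le1/4$. ∎

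## D Proof of Proposition 3

By (S2), the label is stale for at most $4g$ periods of any sojourn, in expectation. So from any history, along any fixed regime path with $n$ further switches, the expected remaining cost of a safe strategy is at most
$$k(L_0+1)+4g(n+1)\lesssim(n+1)\sqrt\ell .\tag{4}$$
Under Assumption 1, the conditional mean of $n$ is at most $1+\lambda H\lesssim1$.

**Changing $\nu$.** Fix the regime path and couple the feedback under $\nu$ and $\nu'$. By (S1), the two runs separate with probability at most $2k\delta$. Before they separate, their costs differ by at most $4\delta$ per period. Afterwards (4) applies to both. The expected costs thus differ by $\lesssim\delta H+k\delta\sqrt\ell\lesssim\ell\delta$.

**Changing $P$.** We replace the law of one sojourn at a time. Draw the sojourns before the $j$th from $P'$, and those after it from $P$. Condition on the first $j-1$ sojourns, and suppose that the $j$th begins at time $t_0\le H$ in regime $\bar m$.

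Let $F(a,m')$ be the expected cost when this sojourn has length $a$ and successor $m'$, minus the expected cost when it never ends. Then $F=0$ for $a>H$. The costs before $t_0$ cancel, so (4) gives $|F|\lesssim\sqrt\ell$. We claim that
$$\sum_a|F(a+1,m')-F(a,m')|\lesssim\ell.\tag{5}$$

Use the same later sojourns for the lengths $a$ and $a+1$. The second path is then the first with the subsequent switches delayed by one period. The paths differ only in the periods $\tau_1=t_0+a<\tau_2<\cdots$ in which the first path begins a new sojourn.

Run $\pi$ on both paths with common randomness. Whether $\pi$ intends a period to be active is decided by the history before that period. As long as no $\tau_i$ is intended to be active, the histories agree, and the costs differ by at most $1$ at each $\tau_i$. If the first game stops at such a $\tau_i$, the second stops one period later, and it cannot stop earlier. From the first $\tau_i$ that is intended to be active, we bound both remaining costs by (4).

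Let $\alpha_a$ be the probability that period $t_0+a$ is active when the sojourn never ends. This is the probability that $\tau_1$ is intended to be active, and $\sum_a\alpha_a\le k$ by (S1). Each later period begins a sojourn with conditional probability at most $\lambda$. So the probability that some $\tau_i$ with $i\ge2$ is intended to be active is at most $\lambda k$. Therefore
$$|F(a+1,m')-F(a,m')|\lesssim1+\sqrt\ell\,(\alpha_a+\lambda k).$$
Summing over $a\le H$ proves (5).

By the definition of the norm, changing the law of the $j$th sojourn changes the conditional expected cost by
$$\Big|\sum_{a,m'}F(a,m')\big(q^P_{\bar m}-q^{P'}_{\bar m}\big)(a,m')\Big|\lesssim d(P,P').$$
The expected number of sojourns that begin by time $H$ is at most $1+\lambda H$. Summing over $j$ gives the first assertion.

**Changing the initial age.** Take $j=1$ and write $q=q_m^P$. Starting at age $1+u$ replaces $q(a,m')$ by $q(a+u,m')/\mathbb P(D>u)$. The normalization and the terms with $D\le u$ contribute at most $2\lambda u\sup|F|$. The shift contributes at most
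$$\sum_{m'}\sum_{a>u}q(a,m')\,|F(a-u,m')-F(a,m')|\lesssim\lambda u\ell,$$
by (5) and $q\le\lambda$. Both contributions are $\lesssim1$. ∎

## E Proofs of Propositions 4 and 5

### E.1 Proof of Proposition 4

Fix a policy. Along its trajectory we define plays of the tracking game with $\nu=\mu$. A play starts, with $t$ as its time $0$, at each $t\in\mathcal L$ at which no earlier play continues.

During a play, the player pulls the arms chosen by the policy. For each non-default arm, it groups the pulls made since the last test, or since the start of the play, into batches of $L$. When a batch averages above $\mu^*_{\hat m}$, it tests all regimes in the next period. After time $T$ it uses the fallback.

While the game runs, default rewards are Bernoulli$(\mu^*_{\hat m})$ whatever the regime. They can be regarded as private randomness, and so can the reward at time $0$. Given the past, each play thus follows a legitimate randomized strategy, and its expected cost is at least $V^*_{M_t}(\mu,P)$. Let $Y$ be the expected total cost of all plays.

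*Lower bound on $Y$.* If a running game has a label that is not stale in period $t-1$, then $\mathcal S(\hat m)=\mathcal S(M_{t-1})$, and a loud switch at $t$ stops the game. So $t\in\mathcal L$ fails to start a play only after a stale period. The expected number of stale periods is at most $2Y/\sigma$, and each is followed by a switch with probability at most $\lambda$. Since $V_m^*\le B$,
$$Y\ge\Sigma-2\lambda BY/\sigma.$$
As $\Sigma\le\lambda TB$, it follows that $Y\ge\Sigma-2\lambda^2B^2T/\sigma$, and the last term is $\lesssim\epsilon T$.

*Upper bound on $Y$.* The cost exceeds the loss of the policy only through tests, surcharges and the final fallback. The fallback adds at most $B$.

While the label is not stale, non-default arms have mean at most $\mu^*_{\hat m}-\sigma$. By (F1), every test is therefore preceded by a switch since the previous test or the start of the play. While the label is stale, the best arm has mean at least $\mu^*_{\hat m}+\sigma$. Any $2L$ pulls of it within one sojourn contain a full batch and trigger a test. So each switch accounts for at most $L_0+2L$ in tests and surcharges.

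Hence $Y$ exceeds the expected loss of the policy by $\lesssim\epsilon T+\sqrt\ell$. The two bounds give the proposition. ∎

### E.2 Proof of Proposition 5

Call a period $t$ of Phase III *quiet* if:

1. the periods $t,\dots,t+L$ will all be default pulls of the current episode, outside checks, unless an alarm intervenes; and
2. $M_t\in\mathcal S(\hat m)$ and the label is not stale.

The strategy is deterministic and gets no feedback from default pulls, so quietness is determined at time $t$. Quiet periods have no loss. Call a switch *timely* if the period before it is quiet.

**Claim.** *With high probability, every sojourn contains $\lesssim\sqrt\ell$ periods of Phase III that are not quiet.*

By (F2), a sojourn is shorter than $H$. If an episode opens with a clean check inside the sojourn, its label is correct, and by (F1) it lasts to the end of the sojourn. So the sojourn meets at most two episodes.

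Condition 1 fails only during checks, in active periods, and in the $L$ periods before a scheduled active period or the scheduled end of an episode. By (S1), there are $\lesssim k$ such periods.

If condition 1 holds and condition 2 fails, we are in the first of the two episodes. If $M_t\notin\mathcal S(\hat m)$, the episode ends at the next check or within $L$ default pulls. Otherwise the label is stale. Given the regime path, the strategy then receives feedback generated by the true regime, with success probabilities from $\mu$ or $\hat\mu$. By (S2), with high probability the label is corrected or the episode ends within $O(g\log T)$ periods. This proves the claim.

**Exceptional blocks.** By the claim and (F2), every block has loss $\lesssim\sqrt\ell$. The expected number of untimely switches is at most $\lambda$ times the expected number of periods that are not quiet, hence $\lesssim\epsilon^2T\sqrt\ell$. So the blocks that begin with or contain an untimely switch have total expected loss $\lesssim\epsilon T$. The block in progress when Phase III starts adds $\lesssim\sqrt\ell$.

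**The other blocks.** Suppose a block is entered at time $t$ by a timely loud switch. Any further switch before the next episode's opening check has ended is untimely. If there is none, an alarm occurs within $L$ periods, and the opening check returns $M_t$. It ends at a stopping time $t+u$ with $u\le2L_0$, in the hidden state $(M_t,1+u)$.

From this time, couple MET with a play of $\pi_{M_t}$ in the game with matrix $\hat\mu$, on the same regime path. By Proposition 3, the conditional expected cost of this play is at most $V_{M_t}(\pi_{M_t};\hat\mu,P)+\Lambda^C$.

Until the next loud or untimely switch, the regime stays in $\mathcal S(\hat m)$, completed checks are clean, and no alarm occurs. By (F2), the block also ends before the limit $H$. So the strategy receives the same feedback in MET and in the play, unless the reward of a real non-default pull differs from its coupled value. By (S1) this has probability at most $k\delta$, and it adds $\lesssim k\delta\sqrt\ell\lesssim\ell\delta$ to the expected loss.

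When the feedback agrees, each check is paid for by the test that caused it. The loss of any other period exceeds its cost in the game by at most $2\delta$.

Thus, apart from the exceptional blocks, each $t\in\mathcal L$ contributes at most $V_{M_t}(\pi_{M_t};\hat\mu,P)+\Lambda^C(1+\ell\delta)$ in expectation. Finally, $\lambda T(1+\ell\delta)\lesssim T^{2/3}+\epsilon T$. ∎

## F Proof of Theorem 2

In this section $C$ and $c'$ denote positive absolute constants that do not depend on $c$. Regime 1 is a bear market and regime 2 is a bull market. The safe arm has mean $1/2$ in both. The risky arm pays $0$ in regime 1 and $1$ in regime 2. Moving these two means into $(0,1)$ by $T^{-3}$ changes all values by at most $1/T$, so we work with the deterministic version.

The initial state is $(1,1)$, and $P_a(2,1)=\epsilon$ for all $a$. A *cycle* is a bear sojourn together with the next bull sojourn. Put
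$$K=\lfloor\epsilon T/8\rfloor,\qquad N=\lceil C_2(1+K/s)^{1/3}\rceil,\qquad h=\frac1{100N},\qquad\beta=1-\frac{48}s,$$
where $C_2$ is a large absolute constant. By taking $c$ small, we may assume that $s/N$ and $K/N$ exceed any given constant.

*Step 1: The duration laws.* Define a continuous function on $[0,1]$ by
$$G(x)=\begin{cases}16x/3,&x\le1/4,\\ 1/(1-x),&1/4\le x\le23/24,\\ 48-576(1-x),&x\ge23/24.\end{cases}$$
Checking the three pieces shows that
$$1-(1-x)G(x)\ge(1-6x)_++\big(1-48(1-x)\big)_+ .\tag{6}$$

Split $[3/8,5/8)$ into $N$ equal half-open *cells*. Let $\phi_v$ equal $1$ on the middle third of cell $v$, vanish outside that cell, and be linear on its outer thirds. The middle third contains a multiple of $1/s$.

Draw $v_0,\dots,v_{s-1}$ independently and uniformly from the cells. Set $G_j(x)=G(x)+h\phi_{v_j}(x)/(1-x)$ for $j<s$, and $G_j=G$ for $j\ge s$. The perturbation has slope at most $40Nh=0.4$ in absolute value, so $G_j'\in[16/9,576]$. The bear duration $D$ is defined by
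$$\mathbb P(D>js+xs)=\beta^j\big(1-G_j(x)/s\big),\qquad j\ge0,\quad x\in\{0,1/s,\dots,1\}.$$
Its hazard lies between $16/(9s^2)$ and $576/(s(s-48))$. So Assumption 1 holds with $\kappa=600$.

*Step 2: The loss of a schedule.* Tell the agent when each cycle begins, and fix its internal randomness and the rewards of the safe arm. Number the periods of a cycle from $0$. Until its first success, the agent then pulls the risky arm according to a *schedule* $\mathcal T\subseteq\{0,1,\dots\}$ that is determined when the cycle begins. After time $T$, complete the last schedule with one pull every $s$ periods. This adds at most $Cs$ to the expected loss.

*Segment* $j$ consists of the periods $js,\dots,js+s-1$. Write the points of $\mathcal T$ in it as $js+x_is$, with $x_1<\dots<x_{n_j}$, and put $x_0=0$ and $x_{n_j+1}=1$. Let $e_j=x_1$ and $y_j=x_{n_j}$. Let $z_j$ be the number of points with $x_i\in[1/4,3/4]$. Let $\chi_j=1$ if $j<s$ and some $x_i$ lies in cell $v_j$, and $\chi_j=0$ otherwise.

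Let $\tau$ be the first point of $\mathcal T$ that is at least $D$, and let $D'$ be the bull duration. Twice the loss in the cycle is at least the number of failed risky pulls plus $\min\{\tau-D,D'\}$. The expected number of failed pulls lies between $\sum_j\beta^{j+1}n_j$ and $\sum_j\beta^jn_j$.

For $js<D\le(j+1)s$, put $\bar\tau=\min\{\tau,(j+2)s\}$. Since $\bar\tau-D\le2s$ and $\mathbb E\min\{x,D'\}\ge x-\epsilon x^2$, the expected delay is at least $\mathbb E[\bar\tau-D]-C$. Summing the distribution function of $\bar\tau$ gives
$$\mathbb E\big[\bar\tau-(j+1)s;\ js<D\le(j+1)s\big]=\beta^j\Big[e_{j+1}\big(48-G_j(y_j)\big)-\sum_{i=1}^{n_j}G_j(x_i)(x_{i+1}-x_i)\Big].\tag{7}$$

We bound these terms with two inequalities. The first is
$$\beta n_j-\sum_iG_j(x_i)(x_{i+1}-x_i)\ge(1-6e_j)_++\big(1-48(1-y_j)\big)_++\tfrac14(z_j-1)_+-h\chi_j-\frac Cs.\tag{8}$$
If $n_j>100$, the left side is at least $0.9n_j-48\ge2+n_j/4$, which suffices. Otherwise, replace $\beta$ by $1$ at a cost of $C/s$, and use the identity
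$$n_j-\sum_iG(x_i)(x_{i+1}-x_i)=\sum_i\big[1-(1-x_i)G(x_i)\big]+\sum_iG(x_i)(1-x_{i+1}).$$
By (6), the first sum on the right supplies the first two terms in (8). The second sum is at least $(z_j-1)_+/3$. Passing from $G$ to $G_j$ subtracts at most $h$ for each point in cell $v_j$, and there are at most $\chi_j+(z_j-1)_+$ such points. This proves (8).

The second inequality is, with $u=1-y_j$ and $e=e_{j+1}$,
$$(1-48u)_++(1-6e)_++e\big(48-G_j(y_j)\big)\ge1.\tag{9}$$
The third term is at least $576e\min\{u,1/24\}$. There are three cases.

- If $e\ge1/12$, the third term is at least $\min\{48u,2\}$.
- If $e<1/12$ and $u\le1/96$, the first two terms are each at least $1/2$.
- If $u>1/96$, the third term is at least $6e$.

In each case (9) follows.

Now combine (7)–(9). Since $\sum_j\beta^j=s/48$, the terms $C/s$ contribute $O(1)$ in total, as does replacing the weight $\beta^{j+1}$ of $(1-6e_{j+1})_+$ by $\beta^j$. With $\Phi=\mathbb E[s\lceil D/s\rceil-D]+\sum_j\beta^j$, twice the expected loss of the schedule is at least
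$$\Phi+\sum_{j<s}\beta^j\Big[\tfrac14(z_j-1)_+-h\chi_j\Big]-C.\tag{10}$$

*Step 3: The loss of the oracle.* The oracle schedules $x=0$ in every segment, and one point with $\phi_{v_j}(x)=1$ in each segment $j<s$. After a success it keeps pulling the risky arm, and it restarts the schedule at the first failure. By (7), twice its expected loss in a cycle is at most $\Phi-h\sum_{j<s}\beta^j$, provided that it saw the previous bull market.

It can miss a bull market only if $D'<s$, which has probability at most $\epsilon s$. It then continues its old schedule and loses at most $Cs$ in expectation in the next cycle. This adds $O(1)$ per cycle. The expected number of cycles that begin by time $T$ is at most $1+\epsilon T\le CK$, and $\beta^j\ge c'$ for $j<s$. Comparing with (10),
$$\mathcal R_T\ge c'\sum_{j<s}\mathbb E\,Y_j-C(K+s),\qquad Y_j=\sum_{\text{cycles begun by }T}\big[(z_j-1)_++h(1-\chi_j)\big].\tag{11}$$

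*Step 4: The information in one cycle.* Fix $j<s$ and all the cells other than $v_j$. Let $\mathbb P_v$ be the law when $v_j=v$, and let $\mathbb P_0$ be the law when $G_j=G$.

Generate the bull duration as follows. Mark each period of the cycle independently with probability $\epsilon$, and end the cycle after the first marked period that is at least $D$. Let $\mathcal K$ be the set of marked periods. Everything the agent sees in the cycle is a function of $\mathcal K$ and of the first point of $\mathcal T\cup\mathcal K$ that is at least $D$. We reveal both at the end of the cycle.

Given $\mathcal T$ and $\mathcal K$, let $\mathrm{KL}_v$ be the Kullback–Leibler divergence of this observation under $\mathbb P_0$ from its law under $\mathbb P_v$. Define $z'$ like $z_j$, but for $\mathcal T\cup\mathcal K$. Bounding the divergence by the $\chi^2$ divergence gives three facts.

- If cell $v$ contains no point of $\mathcal T\cup\mathcal K$, then $\mathrm{KL}_v=0$.
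- If $z'=1$, at most one cell is affected. For that cell, two outcomes of probability at least $c'/s$ change by at most $Ch/s$. So $\mathrm{KL}_v\le C/(N^2s)$.
- Always $\mathrm{KL}_v\le C/(Ns)$. Indeed, the law of $D$ itself changes at no more than $Cs/N$ values, and both their probabilities and the changes are of order $s^{-2}$ at most, with the probabilities at least $c's^{-2}$.

At most $z'$ cells are affected, and the mean of $(z'-1)_+$ over $\mathcal K$ is at most $(z_j-1)_++\epsilon s$. Since $\epsilon s\le C/N$, we obtain
$$\frac1N\sum_v\mathbb E_{\mathcal K}\,\mathrm{KL}_v\le\frac C{N^3s}+\frac{C\,(z_j-1)_+}{N^2s}.\tag{12}$$

*Step 5: Summing up.* Observe at most $K$ cycles. Stop before any cycle that begins after $T$, or whose schedule would raise the running total of $(z_j-1)_+$ above $K/N$. By (12) and the chain rule, the divergences of the stopped observations average at most $CK/(N^3s)\le C/C_2^3$ over $v$.

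Let $E_v$ be the event that all $K$ cycles are observed and that at least $K/2$ of their schedules have a point in cell $v$ of segment $j$. When all $K$ cycles are observed, their values of $z_j$ sum to at most $2K$. So at most four of the events $E_v$ occur at once. By Pinsker's inequality, for $C_2$ large,
$$\frac1N\sum_v\mathbb P_v(E_v)\le\frac4N+\sqrt{C/C_2^3}\le\frac14 .$$

A cycle has mean length at most $2\ell$. By Markov's inequality, $K$ cycles begin by time $T$ with probability at least $3/4$ under every $\mathbb P_v$. If they do and $E_v$ fails, then either the running total exceeds $K/N$, or at least $K/2$ schedules miss cell $v$. In both cases $Y_j\ge hK/2$. So the mean of $Y_j$ over the random cells is at least $hK/4$.

Averaging (11) over the cells shows that some instance has $\mathcal R_T\ge c'sK/N-C(K+s)$. Since $s/N$ and $K/N$ are large, the first term dominates. Finally,
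$$\frac{sK}N\ge c'\min\{sK,\ s^{4/3}K^{2/3}\}\ge c'\min\{\sqrt\epsilon\,T,\ T^{2/3}\}.\qquad∎$$
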